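\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}
\numberwithin{equation}{section}
\newcommand{\mH}{\mathcal H}
\newcommand{\cO}{\mathcal O}
\newcommand{\cE}{\mathcal E}
\newcommand{\bR}{\mathbb R}
\newcommand{\bZ}{\mathbb Z}
\newcommand{\ep}{\varepsilon}

\title{Exact controllability for the wave equation on graphs with arbitrarily placed controls: universality and undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract}

We consider the wave equation on a metric graph with Kirchhoff--Neumann conditions. Neumann controls act at some vertices and Dirichlet controls at some ends of edges, and we ask which placements give exact controllability. On a finite graph, the placements that work for every bounded potential are characterized by a simple marking rule. For zero potential and rationally independent edge lengths, controllability means that an explicit system of quadratic equations has no non-zero real solution. We prove that these systems can encode any finite system of non-strict integer polynomial inequalities on a cube. In this setting, deciding exact controllability is coNP-complete for planar cubic graphs and complete for the universal theory of the reals for planar graphs of degree at most four, and the control cost can be doubly exponential in the number of edges. On the infinite honeycomb lattice, with zero potential and rationally independent lengths in $[1,2]$, no algorithm decides whether a given periodic placement gives exact controllability.

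\section{Introduction}

Exact controllability of waves is usually decided by geometry. In a domain, the rays must meet the control region \cite{BLR}. On a metric tree with Dirichlet boundary conditions, the controls must act at all boundary vertices with at most one exception; see \cite{AI,DZ,LLS} and, for a constructive proof, \cite{AZ1}. For controls distributed over an open subset of a graph with Dirichlet boundary conditions, Ammari, Duca, Joly and Le Balc'h \cite{ADJL} proved that the control region must meet every cycle and every path between boundary vertices, and that this suffices.

For controls concentrated at points of a graph with cycles, less is known. Boundary controls are not enough \cite{AI}. Avdonin and Zhao \cite{AZ2} combined Neumann controls at vertices with Dirichlet controls that create a jump between a vertex and one of its edges. From an acyclic orientation and a path decomposition they constructed a placement of such controls, called a single-track active set, which gives exact controllability for every potential. Avdonin and Edward \cite{AE} proved the corresponding theorem for non-smooth controls. These results give sufficient conditions. They lead to the question of which active sets give exact controllability, and whether there is again a geometric answer.

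In this paper we answer both parts of the question. If controllability is required for \emph{every} bounded potential on a finite graph, the answer is geometric: the active set must satisfy a marking rule that extends the single-track construction (Theorem \ref{force}). For the equation $u_{tt}=u_{xx}$ the situation is different. Other active sets also work for all edge lengths, because the amplitudes of an unobserved wave cannot be made consistent around the cycles. We express this consistency by quadratic equations, whose non-zero solutions we call dark states. For rationally independent lengths, exact controllability is equivalent to the absence of dark states (Theorem \ref{crit}).

Our main result is that the dark states of planar graphs of degree at most four reproduce every subset of a cube defined by finitely many non-strict integer polynomial inequalities (Theorem \ref{univ}). For zero potential and rationally independent lengths, the construction has the following consequences.
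\begin{enumerate}
\item Deciding exact controllability is coNP-complete for planar cubic graphs, and $\forall\bR$-complete for planar graphs of degree at most four (Theorem \ref{hard}). Thus no certificate checkable in polynomial time, such as an orientation with a path decomposition, covers all controllable cases, unless NP${}={}$coNP. No such certificate, for instance an uncontrolled cycle, covers all uncontrollable cases, unless NP${}=\exists\bR$.
\item On controllable graphs with $n$ edges and lengths in $[1,2]$, the largest control cost in a time equal to twice the total length is $2^{2^{\Theta(n)}}$ (Theorem \ref{cost}).
\item For periodic active sets on the infinite honeycomb lattice with lengths in $[1,2]$, exact controllability is undecidable (Theorem \ref{undec}). This needs no conjecture from complexity theory.
\end{enumerate}

Several of our tools come from earlier work. Theorem \ref{crit} is a concrete form of the frequency-domain tests of Burq and Zworski \cite{BZ}, Miller \cite{Mi}, and Chitour, Fueyo, Mazanti and Sigalotti \cite{CFMS}; the last paper also bounds the control time by the sum of the delays. High frequency limits of eigenfunctions on graphs were described through the torus of phases in \cite{CdV}. The marking rule is a version of zero forcing, known in the control of finite-dimensional networks \cite{BDHSY}. Encoding arithmetic by local constraints is the method of the universality theorems of Mn\"ev \cite{Mn} and of Kapovich and Millson \cite{KM}, and tilings were used to prove undecidability of the spectral gap in \cite{CPW}. The closest complexity result known to us is the NP-hardness of delay-independent stability \cite{TO}. There the input consists of arbitrary matrices. Here it has no numerical parameter, and consists only of a graph and the positions of the controls.

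Section \ref{pre} formulates the problem and introduces dark states. Section \ref{ec} relates them to exact controllability. Section \ref{un} proves universality and its consequences for finite graphs, and Section \ref{honey} treats the honeycomb lattice.

\section{Active sets and dark states}\label{pre}

\subsection{Preliminaries}

Let $\Omega=(V,E)$ be a connected metric graph without loops; multiple edges are allowed. The edge $e_j$ has length $l_j$, and $\Gamma$ is the set of vertices of degree one. Unless stated otherwise, $\Omega$ is finite, with $n$ edges and total length $L$. Everything in this section also applies to infinite graphs of bounded degree with lengths in $[1,2]$. Lengths are called rationally independent if every finite subfamily is linearly independent over $\mathbb Q$.

An {\bf end} is a pair $h=(v,e_j)$, where $v$ is an endpoint of $e_j$. We write $\bar h$ for the other end of the same edge, $l_h=l_j$, and $H(v)$ for the set of ends at $v$. The derivative at $v$ along $e_j$, directed away from $v$, is denoted $\partial_h$.

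Let $\mH=L^2(\Omega)$. Let $\mH^1$ consist of the continuous functions that vanish on $\Gamma$ and have finite $H^1$ norm, and let $\mH^{-1}$ be its dual. For a real bounded potential $q$, let $A=-d^2/dx^2+q$ be the self-adjoint operator with form domain $\mH^1$. Functions in its domain satisfy $\sum_{h\in H(v)}\partial_h\varphi=0$ for $v\notin\Gamma$.

An {\bf active set} is a pair $(V^*,H^*)$, where $V^*\subset V\setminus\Gamma$ and $H^*$ is a set of ends that omits at least one end at each interior vertex. Both ends of an edge may be active; inserting a vertex of degree two reduces this to the convention of \cite{AE}. The control system is
\begin{gather*}
u_{tt}-u_{xx}+qu=0\ \text{ on the edges},\qquad u|_{t=0}=u_t|_{t=0}=0,\\
\sum_{h\in H(v)}\partial_hu=f_v(t)\quad(v\notin\Gamma),\qquad
u|_{e_j}(v,t)=g_v(t)+f_h(t)\quad(h=(v,e_j)).
\end{gather*}
Here $g_v=0$ on $\Gamma$, and elsewhere $g_v$ is the common value of $u$ on the inactive ends. The controls are $f_v\in H^1(0,T)'$ for $v\in V^*$ and $f_h\in L^2(0,T)$ for $h\in H^*$, with square summable norms. All other $f_v,f_h$ are zero.

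The final state $(u(T),u_t(T))\in\mH\times\mH^{-1}$ is defined by transposition:
\[
\langle u_t(T),w(T)\rangle-\langle u(T),w_t(T)\rangle
=\sum_{h\in H^*}\int_0^Tf_h\,\partial_hw\,dt-\sum_{v\in V^*}\langle f_v,w(v,\cdot)\rangle
\]
for all solutions of $w_{tt}+Aw=0$ with data in $\mH^1\times\mH$. The system is {\bf exactly controllable in time $T$} if every final state is attained, and exactly controllable if this holds for some $T$. By duality, exact controllability in time $T$ is equivalent to
\begin{equation}\label{obs}
\|w(0)\|_{\mH^1}^2+\|w_t(0)\|_{\mH}^2\le C\,\cO_T(w),\qquad
\cO_T(w)=\sum_{v\in V^*}\|w(v,\cdot)\|^2_{H^1(0,T)}+\sum_{h\in H^*}\|\partial_hw\|^2_{L^2(0,T)}.
\end{equation}
The best constant $K_T\in(0,\infty]$ in \eqref{obs} is called the {\bf cost}. We allow complex solutions. A function $\varphi$ in the domain of $A$ is {\bf invisible} if $\varphi(v)=0$ on $V^*$ and $\partial_h\varphi=0$ on $H^*$.

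\subsection{Dark states}

Near a vertex $v$, a standing wave of frequency $k$ has the form $a_v\cos kx+b_h\sin kx$ on the end $h$. Its amplitude is constant along each edge. This motivates the next definition, which involves neither the lengths nor the potential.

\begin{definition}
A {\bf state} is a family of real numbers $a_v$, $b_h$ such that
\begin{equation}\label{lin}
a_v=0\quad(v\in\Gamma\cup V^*),\qquad b_h=0\quad(h\in H^*),\qquad \sum_{h\in H(v)}b_h=0\quad(v\notin\Gamma).
\end{equation}
Its {\bf amplitudes} are $r_h=(a_v^2+b_h^2)^{1/2}$, $h\in H(v)$. A non-zero state is {\bf dark} if $r_h=r_{\bar h}$ on every edge. The common value is then the amplitude of the edge.
\end{definition}

The mass and the defect of a state, and the gap of the active set, are
\[
M=\sum_hr_h^2,\qquad D=\sum_{\{h,\bar h\}}(r_h-r_{\bar h})^2,\qquad \mu=\inf D/M .
\]
The infimum is over non-zero finitely supported states, with $\inf\emptyset=\infty$. On a finite graph, compactness shows that $\mu=0$ if and only if there is a dark state. Conditions \eqref{lin} do not couple different vertices, so the data at any vertex may be multiplied by a constant, including zero.

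\begin{example}\label{theta}
Join two vertices $v,v'$ by three edges. Let $V^*=\{v\}$, and let two of the ends at $v'$ be active. In a dark state all $b_h$ at $v'$ vanish, so the three edges have the same amplitude $r=|a_{v'}|$. At $v$ we obtain $\pm r\pm r\pm r=0$, hence $r=0$. So there is no dark state. With four edges and three active ends at $v'$, there is one.
\end{example}

\subsection{Travelling waves}

Let $q=0$, and let $w$ be a solution with conserved energy $\cE(w)=\int_\Omega|w_t|^2+|w_x|^2$. The wave leaving $v$ through $h$ is $X_h(t)=w_t(v,t)-\partial_hw(t)$. Let $\tau_h$ denote the delay in time by $l_h$. By d'Alembert's formula,
\begin{gather}
2w_t(v,\cdot)=X_h+\tau_hX_{\bar h},\qquad 2\partial_hw=\tau_hX_{\bar h}-X_h,\label{dal}\\
2\cE(w)=\sum_h\int_{s-l_h}^s|X_h(t)|^2dt\quad\text{for every }s.\label{en}
\end{gather}
Let $y(t)$ be the vector with components $w_t(v,t)$, $v\in V^*$, and $\partial_hw(t)$, $h\in H^*$. By \eqref{dal} and \eqref{en}, the integral of $|y|^2$ over an interval of length $\inf l_j$ is at most $2\cE(w)$. Duhamel's formula, with the potential treated as a source, then shows that $\cO_T$ is bounded on $\mH^1\times\mH$ for every bounded $q$. It also gives
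\begin{equation}\label{direct}
\cO_T(w)\le C\|p\|^2_{L^1(0,T;\mH)}\quad\text{if } w_{tt}+Aw=p,\ \ w(0)=w_t(0)=0.
\end{equation}
If $q=0$, the lengths lie in $[1,2]$ and $T\ge1$, then $C$ is at most an absolute constant times $T^3$.

Now let $z=(z_j)$ with $|z_j|=1$, and write $z_h=z_j$ on both ends of $e_j$. For a vector $X=(X_h)$ put
\[
\alpha_h=X_h+z_hX_{\bar h},\qquad \beta_h=z_hX_{\bar h}-X_h .
\]
Define $P(z)X$ to be the following list. First come $\alpha_h$ at each boundary vertex and, at each interior vertex, the sum of the $\beta_h$ and the successive differences of the $\alpha_h$. Then come one $\alpha_h$ for each $v\in V^*$, and $\beta_h$ for each $h\in H^*$. For $q=0$, \eqref{dal} gives
\begin{equation}\label{sys}
P(\tau)X=(0,2y).
\end{equation}
The column $h$ of the matrix $P(z)$ is an affine function of $z_h$ alone, with coefficients $0,\pm1$.

\begin{lemma}\label{low}
We have $\|P(z)X\|^2\ge c\min(\mu,1)\|X\|^2$ for all $z$ and all $X\in\ell^2$, where $c>0$ depends only on the maximal degree.
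\end{lemma}

\begin{proof}
Write $z_h=e^{-i\theta_h}$, $a_h=\alpha_h$ and $b_h=i\beta_h$. Then $\|(a,b)\|=2\|X\|$ and
\[
a_{\bar h}=a_h\cos\theta_h+b_h\sin\theta_h,\qquad b_{\bar h}=a_h\sin\theta_h-b_h\cos\theta_h .
\]
These relations are real. Up to factors $i$, the components of $P(z)X$ are real linear forms in $(a,b)$. Treating real and imaginary parts separately, we may assume that $a,b$ are real. Then $a_h^2+b_h^2$ is the same at both ends of each edge.

At each vertex, project $(a_h,b_h)_{h\in H(v)}$ orthogonally onto the subspace where the $a_h$ coincide and \eqref{lin} holds. We obtain a state at distance $\ep\le C\|P(z)X\|$ from $(a,b)$. It satisfies $D\le2\ep^2$ and $M^{1/2}\ge\|(a,b)\|-\ep$. The inequality $D\ge\min(\mu,1)M$ extends to square summable states by truncation, and the lemma follows.
\end{proof}

\begin{lemma}\label{quasi}
Let the lengths be rationally independent and $q$ bounded. For every finitely supported state there are a sequence $k\to\infty$ and invisible functions $\varphi_k$ such that
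\[
\lim\|\varphi_k\|^2_{\mH}\ge c\sum_hl_hr_h^2,\qquad
\limsup k^{-2}\|(A-k^2)\varphi_k\|_{\mH}^2\le C\sum_{\{h,\bar h\}}\frac{(r_h-r_{\bar h})^2}{l_h},
\]
with absolute constants $c,C>0$.
\end{lemma}

\begin{proof}
Fix a smooth $\chi:[0,1]\to[0,1]$ equal to $0$ near $0$ and to $1$ near $1$. Identify $e_j$ with $(0,l_j)$, with the end $h\in H(v)$ at $0$ and the end $\bar h\in H(v')$ at $l_j$. Choose angles with
\[
(a_v,b_h)=r_h(\sin\gamma_j,\cos\gamma_j),\qquad (a_{v'},b_{\bar h})=r_{\bar h}(\sin\gamma_j',-\cos\gamma_j').
\]
By Kronecker's theorem there is a sequence $k\to\infty$ along which $\gamma_j+kl_j+\ep_j\equiv\gamma_j'\pmod{2\pi}$ with $\ep_j\to0$, on the finitely many edges that meet the support. Put
\[
\varphi_k=R\sin\psi,\qquad R=r_h+(r_{\bar h}-r_h)\chi(x/l_j),\qquad \psi=\gamma_j+kx+\ep_j\chi(x/l_j)
\]
on these edges, and $\varphi_k=0$ elsewhere. Then $\varphi_k(v)=a_v$ and $\partial_h\varphi_k=kb_h$ at all ends. By \eqref{lin}, $\varphi_k$ is in the domain of $A$ and is invisible. On each edge, $(A-k^2)\varphi_k=-2kR'\cos\psi+o(k)$ and $\int\varphi_k^2\to\frac12\int R^2$. This gives both estimates.
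\end{proof}

\section{Exact controllability on graphs}\label{ec}

\subsection{The criterion}

\begin{thm}\label{crit}
Let $\Omega$ be a finite graph with an active set.

A) Suppose there is no dark state, and let the lengths be arbitrary. For $q=0$ the system is exactly controllable in time $2L$. For bounded $q$ and $T>2L$, it is exactly controllable in time $T$ if and only if $A$ has no invisible eigenfunction.

B) Suppose there is a dark state and the lengths are rationally independent. Then the system is not exactly controllable, for any bounded $q$ and any $T$.
\end{thm}

\begin{proof}
A) Let $q=0$. By Lemma \ref{low},
\[
\sigma=\min\{\|P(z)X\|:\ |z_j|=1,\ \|X\|=1\}>0 .
\]
Let $\Delta_I(z)$ run over the minors of $P(z)$ of order $2n$. The Cauchy--Binet formula gives $\sum_I|\Delta_I(z)|^2=\det(P^*P)\ge\sigma^{4n}$. The pair $(w_t,w_x)$ is an orthogonal sum of terms with time dependence $e^{i\omega t}$, $\omega\in\bR$, and $\tau_h$ multiplies such a term by $e^{-i\omega l_h}$. Hence
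\[
\sum_I\cE(\Delta_I(\tau)w)\ge\sigma^{4n}\cE(w).
\]

Delays commute, so Cramer's rule applies to \eqref{sys}. It expresses $\Delta_I(\tau)X_h$ through $y$ and cofactors that omit the column $h$. These cofactors involve only delays between $0$ and $2L-l_h$. Therefore $\Delta_I(\tau)X_h$ on $(2L-l_h,2L)$ involves only the values of $y$ on $(0,2L)$. Apply \eqref{en}, with $s=2L$, to the solutions $\Delta_I(\tau)w$. Since $P$ has at most $6n$ rows, counting the terms gives
\begin{equation}\label{2L}
\cE(w)\le 2^{Cn^2}\sigma^{-4n}\int_0^{2L}|y|^2dt
\end{equation}
with an absolute $C$. The set $\Gamma\cup V^*$ is non-empty, since otherwise $a\equiv1$, $b\equiv0$ would be dark. Poincar\'e's inequality now turns \eqref{2L} into \eqref{obs}.

For general $q$ we use the compactness-uniqueness argument of \cite{BLR}. Comparing $w$ with the free solution having the same data, we obtain from \eqref{direct}
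\begin{equation}\label{cu}
\|w(0)\|_{\mH^1}^2+\|w_t(0)\|_{\mH}^2\le C\,\cO_{2L}(w)+C\|w\|^2_{L^2(0,2L;\mH)} .
\end{equation}
The last term is compact. So for $T\ge2L$ the space $N_T=\{w:\cO_T(w)=0\}$ is finite-dimensional, and \eqref{obs} holds if and only if $N_T=\{0\}$.

Let $T>2L$ and $w\in N_T$. The difference quotients of $w$ with small positive step lie in $N_{2L}$, and so does their distributional limit $w_t$. The observations of $w_t$ are the derivatives of those of $w$, so $w_t\in N_T$. If $N_T\neq\{0\}$, it therefore contains an eigenvector $e^{\nu t}\varphi$ of $\partial_t$, and $\varphi$ is an invisible eigenfunction. Conversely, an invisible eigenfunction violates \eqref{obs}.

B) Take $\varphi_k$ from Lemma \ref{quasi} and put $W_k=k^{-1}e^{ikt}\varphi_k$. Let $w_k$ be the solution with the same initial data. The observations of $W_k$ vanish, so \eqref{direct} gives
\begin{equation}\label{test}
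\cO_T(w_k)=\cO_T(w_k-W_k)\le CT^2k^{-2}\|(A-k^2)\varphi_k\|^2_{\mH}.
\end{equation}
For a dark state this tends to zero, while $\|\partial_tw_k(0)\|_{\mH}=\|\varphi_k\|_{\mH}$ does not.
\end{proof}

We call an active set on a finite graph {\bf controlling} if it has no dark state. For $q=0$, this is equivalent to exact controllability for all lengths. It is also equivalent to exact controllability for any one rationally independent choice of lengths.

\subsection{Controllability for every potential}

\begin{definition}
Mark the vertices in $\Gamma\cup V^*$ and the ends in $H^*$, and apply the following rules as long as possible.
\begin{enumerate}
\item If an end $h$ and its vertex are marked, mark $\bar h$ and its vertex.
\item If all ends but one at an interior vertex are marked, mark the remaining end.
\end{enumerate}
The active set is {\bf forcing} if all vertices and ends become marked.
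\end{definition}

The single-track sets of \cite{AE} are forcing, as one sees by following the orientation from the sources. The set in Example \ref{theta} is controlling but not forcing.

\begin{thm}\label{force}
Fix a finite graph with arbitrary lengths. If the active set is forcing, the system is exactly controllable in every time $T>2L$, for every bounded $q$. If it is not forcing, there is a potential, smooth on each closed edge, for which the system is not exactly controllable in any time. On a tree, an active set is controlling if and only if it is forcing.
\end{thm}

\begin{proof}
For a dark state, the rules preserve the property that $a_v=0$ at marked vertices and $b_h=0$ at marked ends. The same holds for the numbers $\varphi(v)$, $\partial_h\varphi$ of an invisible eigenfunction. A forcing set therefore has neither, and Theorem \ref{crit}A applies.

Suppose the process stops before everything is marked. By Rule 2, no interior vertex has exactly one unmarked end. So there is a state that vanishes exactly at the marked vertices and ends. By Rule 1, $r_h=0$ if and only if $r_{\bar h}=0$. On edges with zero amplitudes put $\varphi=q=0$. On each other edge choose a smooth real $\varphi$ with values $a_v$ and outward derivatives $b_h$ at its ends, whose zeros are simple, and which is affine near each zero. Then $q=1+\varphi''/\varphi$ is smooth, and $\varphi$ is an invisible eigenfunction with eigenvalue $1$.

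On a tree, move away from a root and multiply the data of this state at each vertex by a positive constant, so that $r_h=r_{\bar h}$ on the edge just traversed. The result is a dark state.
\end{proof}

\subsection{The gap and the cost}

\begin{prop}\label{gap}
Let $\Omega$ be finite or infinite, with degrees at most $d$, lengths in $[1,2]$ and $q=0$.

A) Suppose $\mu\ge\mu_0>0$ and every vertex is within distance $\varrho$ of $\Gamma\cup V^*$. Then $K_T\le C$ for some $T,C$ that depend only on $d,\varrho,\mu_0$.

B) If the lengths are rationally independent, then $K_T\ge cT^{-5}\mu^{-1}$ for all $T\ge1$, with an absolute $c>0$. In particular, exact controllability fails if $\mu=0$.
\end{prop}

\begin{proof}
Part B follows from Lemma \ref{quasi} and \eqref{test}, where now $C=O(T^3)$.

For Part A we use a cut-off in time, as in \cite{BZ,Mi}. Let $T\ge8$, and let $\eta(t)=\sin(\pi t/T)$ on $[0,T]$ and $\eta=0$ elsewhere. By \eqref{en},
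\[
\int_{s-1}^s\|X\|^2dt\le2\cE\le\int_{s-2}^s\|X\|^2dt\quad\text{for all }s.
\]
Hence $\int\|\eta X\|^2\ge cT\cE$. Since $|\eta'|\le\pi/T$, equation \eqref{sys} gives $P(\tau)(\eta X)=(0,2\eta y)+F$ with $\int\|F\|^2\le C\cE/T$. Plancherel's theorem and Lemma \ref{low} yield
\[
c\min(\mu_0,1)\,T\cE\le\int_0^T|y|^2dt+C\cE/T .
\]
For large $T$ the last term is absorbed. Finally, integration along paths to $\Gamma\cup V^*$ gives $\|w(0)\|_{\mH}^2\le C(d,\varrho)\big(\cE+\sum_{v\in V^*}|w(v,0)|^2\big)$, and \eqref{obs} follows.
\end{proof}

\section{Universality}\label{un}

From now on $q=0$.

\subsection{Vertex relations}

Each vertex imposes a relation on the amplitudes of its edges. A non-zero vector of edge amplitudes comes from a dark state exactly when it satisfies the relation at every vertex. We use four types of vertices. Only the type (S) belongs to $V^*$.

\begin{itemize}
\item[(C)] \emph{Degree three, two active ends.} All $b_h$ vanish. The relation says that the three amplitudes are equal.
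\item[(S)] \emph{Degree three, $v\in V^*$, no active end.} Here $a_v=0$, so the amplitudes $x,y,z$ satisfy
\[
S(x,y,z):\qquad \pm x\pm y\pm z=0\ \text{ for some choice of signs}.
\]
\item[(O)] \emph{Degree three, one active end.} The active end has amplitude $x=|a_v|$, and the other two $b_h$ are opposite. So the amplitudes are $x,y,y$ with $x\le y$.
\item[(Q)] \emph{Degree four, one active end.} The active end has amplitude $x=|a_v|$. The others satisfy $r_i\ge x$ and $\sum_{i=1}^3\pm(r_i^2-x^2)^{1/2}=0$. For $(r_1,r_2,r_3)=(y,y,z)$ this becomes
\[
Q(x,y,z):\qquad x\le y,\quad x\le z,\quad z^2-x^2\in\{0,\ 4(y^2-x^2)\}.
\]
\end{itemize}

By a {\bf system} we mean a list of relations $S$, $\le$, $Q$ among non-negative variables that does not split into parts with disjoint sets of variables. A variable may occur several times in one relation. Equality is a pair of inequalities, and
\begin{equation}\label{add}
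x+y=z\iff S(x,y,z),\ x\le z,\ y\le z .
\end{equation}
Repeated addition thus expresses equations and non-strict inequalities between linear forms with positive integer coefficients, without using $Q$.

The {\bf graph of a system} is defined as follows. Adding relations $x\le x$, we assume that each variable occurs at least three times. Each relation is represented by a vertex of type (S), (O) or (Q), whose edges are labelled by variables as above. Each variable is represented by a cycle of vertices of type (C), one for each edge with its label, and these edges are attached to the cycle. The graph is simple and connected, and its size is linear in the number of relations. In a dark state, all edges on a cycle or attached to it have the same amplitude. Hence the amplitude vectors of dark states are exactly the non-zero solutions of the system.

\begin{lemma}\label{plan}
From a finite system one can construct in polynomial time a simple connected planar graph with an active set, such that each variable is the amplitude of a specified edge. This identifies the amplitude vectors of dark states homeomorphically with the non-zero solutions. All degrees are three or four, and the graph is cubic if $Q$ does not occur.
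\end{lemma}

\begin{proof}
Draw the graph of the system in the plane with polynomially many transversal double crossings. We remove each crossing by three additions, as in \cite{DKMR}. Place cycles for new variables $x,y,x',y'$ to the west, north, east and south of the crossing, and a cycle for $z$ at its centre. Attach the four cut pieces of edges to the four outer cycles. Impose
\[
x+y=z,\qquad x'+y=z,\qquad x+y'=z .
\]
The three vertices that represent an addition by \eqref{add} can be drawn without crossings in the corresponding quadrant. The relations say that $x'=x$, $y'=y$ and $z=x+y$. So amplitudes pass through unchanged, and they determine the new amplitudes linearly.
\end{proof}

\subsection{The universality theorem}

\begin{thm}\label{univ}
Let $p_1,\dots,p_m\in\bZ[\xi_1,\dots,\xi_d]$ and
\[
Z=\{\xi\in[0,1]^d:\ p_1(\xi)\ge0,\dots,p_m(\xi)\ge0\}.
\]
There is a finite simple planar graph with degrees three and four, with an active set and edges $e_0,\dots,e_d$, that has the following properties. Every dark state has amplitude $r_0>0$ on $e_0$. The map $r\mapsto(r_1,\dots,r_d)$ is a homeomorphism from the set of amplitude vectors of dark states with $r_0=1$ onto $Z$. In particular, the active set is controlling if and only if $Z=\emptyset$. For polynomials of degree at most two the construction takes polynomial time.
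\end{thm}

\begin{proof}
Introduce variables $t,x_1,\dots,x_d$ with $x_i\le t$. We regard $t$ as the unit, so that $\xi_i=x_i/t$.

We first construct squares. Given a variable $x\le t$, introduce $y,z,s$ and impose
\begin{equation}\label{sq}
Q(x,y,z),\qquad y\le z,\qquad s+z=2y,\qquad 2y+z=3t .
\end{equation}
If $z=x$, then $x=y=z$. So in both cases allowed by $Q$ we have $z^2-x^2=4(y^2-x^2)$, that is,
\[
3x^2=(2y-z)(2y+z)=3st .
\]
The linear equations give $y=(s+3t)/4$ and $z=(3t-s)/2$. Conversely, let $t>0$, put $s=x^2/t\le t$, and define $y,z$ by these formulas. Then $x\le(s+t)/2\le y\le z$, and \eqref{sq} holds. If $t=0$, the only solution is zero. Thus \eqref{sq} always has exactly one solution, and $s/t=(x/t)^2$ when $t>0$.

Next let $x,x'\le t$. Introduce $x''$ with $2x''=x+x'$. Let $s,s',s''$ be the variables given by \eqref{sq} for $x,x',x''$, and impose $2p+s+s'=4s''$. This determines $p=xx'/t\le t$, with $p=0$ if $t=0$. Iterating, we obtain a variable equal to $t\xi^\alpha$ for each monomial $\xi^\alpha$ that occurs.

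Finally write $p_i=p_i^+-p_i^-$, where $p_i^\pm$ are non-zero and have non-negative coefficients. Impose $t\,p_i^-(\xi)\le t\,p_i^+(\xi)$, forming integer multiples by doubling and adding. If $t=0$, all variables vanish. If $t=1$, a solution exists exactly when $(x_1,\dots,x_d)\in Z$. It is then unique and depends continuously on this point. Apply Lemma \ref{plan}.
\end{proof}

For example, $Z$ may consist of any one algebraic number $\xi\in[0,1]$. The graph then has dark states, and all of them satisfy $r_1/r_0=\xi$.

\subsection{Complexity and cost}

The class $\exists\bR$ consists of the problems that reduce in polynomial time to real solvability of systems of integer polynomial equations and inequalities. It contains NP. The class $\forall\bR$ consists of the complementary problems.

\begin{thm}\label{hard}
Consider the problem of deciding whether a given active set on a finite graph is controlling.

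A) It is $\forall\bR$-complete, and remains so for simple planar graphs of degree at most four.

B) For graphs of degree at most three it is coNP-complete, and remains so for simple planar cubic graphs.

C) There are absolute constants $T_0,C_0$ such that, on cubic graphs, it is NP-hard to distinguish active sets that are not controlling from those with $K_{T_0}\le C_0$ for all lengths in $[1,2]$.
\end{thm}

Part C shows that the difficulty is not caused by long control times or large costs.

\begin{proof}
A) A dark state of mass one is a real solution of linear and quadratic equations with integer coefficients. So the problem is in $\forall\bR$. By \cite{AAM}, solvability in $[1/2,2]$ of systems of equations of the forms $x=1$, $x+y=z$, $xy=1$ is $\exists\bR$-complete. Divide the variables by two and apply Theorem \ref{univ}.

B) We claim that the relation at a vertex of degree at most three is a finite union of rational polyhedral cones. This is clear if $v\in\Gamma\cup V^*$, since then $r_h=|b_h|$. At any other vertex of degree two the relation is $r_1=r_2$. Apart from the types (C) and (O), there remains a vertex of degree three with no control. We show that its relation is given by the triangle inequalities. They are necessary because
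\[
r_1=|a+ib_1|\le|2a-ib_1|=|(a+ib_2)+(a+ib_3)|\le r_2+r_3 .
\]
Conversely, let $r_3\le r_2\le r_1\le r_2+r_3$. The function
\[
(r_1^2-a^2)^{1/2}-(r_2^2-a^2)^{1/2}-(r_3^2-a^2)^{1/2}
\]
is non-positive at $a=0$ and non-negative at $a=r_3$, so it has a zero. This proves the claim. To certify a dark state, choose one cone at each vertex and solve the resulting linear program with $\sum r_h=1$. Hence the problem is in coNP.

For hardness, note that
\begin{equation}\label{bool}
S(t,t,y)\iff y\in\{0,2t\}.
\end{equation}
It is NP-complete to decide, given triples of Boolean variables, whether some assignment makes exactly one variable in each triple true \cite{Sch}. Impose $S(t,t,y_i)$ for each Boolean variable and $y_i+y_j+y_k=2t$ for each triple. A non-zero solution exists exactly when such an assignment does. Apply Lemma \ref{plan}.

C) We use the following form of the PCP theorem \cite{F}. There is $\delta>0$ such that, for 3-CNF formulas in which each variable occurs five times, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\delta$ of the clauses.

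Given a formula with $N$ variables, take an expander of bounded degree with between $N$ and $4N$ nodes and spectral gap bounded below \cite{GG}. Assign the Boolean variables to different nodes. For each node $i$ introduce $t_i,y_i,y_i'$ with $S(t_i,t_i,y_i)$ and $y_i+y_i'=2t_i$. Impose $t_i=t_j$ for adjacent nodes. Represent a variable and its negation by $y_i$ and $y_i'$. For each clause, require the sum of its three literals to be at least $2t_i$, where $i$ is the node of its first literal. The graph of this system is cubic, the cycles representing variables have bounded size, and $V^*$ is within bounded distance of every vertex. A satisfying assignment gives a dark state.

Suppose instead that every assignment violates at least a fraction $\delta$ of the clauses. Take any state, with mass $M$ and defect $D$. Give each variable the value $|a_v|$ at one vertex of its cycle. At every vertex the amplitudes $r_h$ satisfy the relation of that vertex exactly. Each of them differs from the value of its variable by at most a sum of boundedly many nearby terms $|r_h-r_{\bar h}|$. So all relations, including the additions \eqref{add}, hold up to errors whose squares sum to $O(D)$.

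Let $\bar t$ be the mean of the $t_i$. The spectral gap gives $\sum(t_i-\bar t)^2=O(D)$. Round each $y_i$ to the nearer of $0$ and $2\bar t$; the squares of the changes sum to $O(D)$. The resulting assignment violates at least $\delta N$ clauses, each by the amount $2\bar t$. Hence $N\bar t^{\,2}=O(D)$, and so $M=O(N\bar t^{\,2}+D)=O(D)$. Thus $\mu$ is bounded below by an absolute constant, and Proposition \ref{gap}A applies.
\end{proof}

\begin{thm}\label{cost}
Let $q=0$ and let the lengths lie in $[1,2]$. There are absolute constants $c,C>0$ with the following properties.

A) Every controlling active set on a graph with $n$ edges satisfies $K_{2L}\le2^{2^{Cn}}$.

B) For every $N\ge1$ there is a graph of degree at most four, with at most $CN$ edges and a controlling active set, such that $K_T\ge cT^{-5}2^{2^N}$ for all $T\ge1$ and all rationally independent lengths.
\end{thm}

\begin{proof}
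A) We use a consequence of \cite[Theorem 1.1]{JPT}. Consider integer polynomials in $\nu\geq2$ variables, of degree at most four, with coefficients bounded by $B\ge4\nu$. If at most $\nu$ of them define a compact real algebraic set, then a positive minimum of another one on this set is at least $(16B4^\nu)^{-\nu8^\nu}$.

The number $\sigma^2$ in the proof of Theorem \ref{crit} is such a minimum, with $\nu=6n$ and $B=O(n)$. So $\sigma\ge2^{-2^{Cn}}$. The result follows from \eqref{2L}, since the Poincar\'e constant is polynomial in $n$.

B) Take the graph of the system $2x_0=t$, $x_{i+1}=x_i^2/t$ for $0\le i<N$, with the squares expressed by \eqref{sq}. Its non-zero solutions are the positive multiples of the one with $t=1$ and $x_i=2^{-2^i}$. Add to $V^*$ one vertex of the cycle of $x_N$. This forces $x_N=0$, so the new active set is controlling. Now take the former dark state with $t=1$ and replace its data at that vertex by zero. We obtain a state with $M\ge1$ and $D=3x_N^2$. Hence $\mu\le3\cdot2^{-2^{N+1}}$, and Proposition \ref{gap}B applies.
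\end{proof}

\section{Undecidability on the honeycomb lattice}\label{honey}

Let $\Omega$ be the infinite honeycomb lattice. An active set is {\bf periodic} if it is invariant under a finite-index subgroup of the lattice translations. It is then specified by two periods and a finite list of vertices and ends. Periodicity refers only to the positions of the controls. The lengths will be rationally independent, as happens almost surely when they are drawn independently from a continuous distribution.

\begin{thm}\label{undec}
Let $q=0$, and fix rationally independent edge lengths in $[1,2]$ on the honeycomb lattice. There is no algorithm which, given a periodic active set, decides whether the wave equation is exactly controllable.
\end{thm}

\begin{proof}
A Wang tile is a unit square with coloured sides. In a tiling of the plane, adjacent sides must have equal colours. By Berger's theorem \cite{Be}, no algorithm decides whether translates of a given finite set $W$ of tiles can tile the plane. From $W$ we construct a periodic active set that gives exact controllability if and only if there is no tiling.

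\emph{Step 1: the system.} For $p\in\bZ^2$ introduce variables $t_p$ and $y_{p,\omega}$, $\omega\in W$. Impose
\[
S(t_p,t_p,y_{p,\omega}),\qquad \sum_{\omega}y_{p,\omega}=2t_p,\qquad t_p=t_{p'}\ \text{ for adjacent }p,p'.
\]
For adjacent $p,p'$ and each colour, impose also
\[
t_p+\sum_\omega y_{p,\omega}=t_{p'}+\sum_{\omega'}y_{p',\omega'},
\]
where $\omega$ and $\omega'$ run over the tiles which, placed at $p$ and $p'$ respectively, have this colour on the common side. In a solution all $t_p$ equal one number $t$, and all variables vanish if $t=0$. By \eqref{bool}, the solutions with $t=1$ correspond exactly to the tilings.

\emph{Step 2: the active set.} The graph of this system is connected, cubic and periodic. Draw it periodically in the plane, with finitely many crossings per period, and remove them as in Lemma \ref{plan}. Route the edges of the resulting plane graph along internally disjoint paths of a sufficiently fine honeycomb with the same periods. We obtain a periodic subdivision $G$ which is a subgraph of $\Omega$. Since such a routing exists, it can be found by a finite search.

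The branch vertices of $G$ keep their types. All other vertices of $\Omega$ are placed in $V^*$. At a subdivision vertex, the end outside $G$ is active. At a vertex outside $G$, two ends are active, chosen periodically. Then every state vanishes on the ends outside $G$, and the two ends of $G$ at a subdivision vertex have equal amplitudes. So dark states, with no restriction on growth, exist if and only if $W$ tiles the plane.

\emph{Step 3: a tiling implies $\mu=0$.} Distribute the vertices and edges periodically among cells indexed by $\bZ^2$. A tiling gives a bounded dark state whose mass in each cell is at least one. Keep its data at the vertices of an $N\times N$ block of cells and set the rest to zero. Then $M\ge N^2$ and $D=O(N)$. Hence $\mu=0$.

\emph{Step 4: $\mu=0$ implies a tiling.} For $\ep>0$ take a non-zero finitely supported state with $D\le\ep M$. Let $M_p,D_p$ be the contributions of the cell $p$, and put $|p|=|p_1|+|p_2|$. Since $\sum_p2^{-|p|}=9$,
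\[
\sum_p\sum_{p'}2^{-|p-p'|}\big(M_{p'}+\ep^{-1}D_{p'}\big)\le18\sum_pM_p .
\]
So for some $p$ with $M_p>0$ the inner sum is at most $18M_p$. States do not depend on the lengths, so we may translate $p$ to the origin and normalize $M_0=1$. Then
\[
M_{p'}\le18\cdot2^{|p'|},\qquad D_{p'}\le18\,\ep\,2^{|p'|}\qquad\text{for all }p'.
\]
As $\ep\to0$, a diagonal subsequence converges at every vertex to a state with $M_0=1$ and zero defect. This is a dark state, so $W$ tiles the plane.

Thus $\mu>0$ if and only if there is no tiling. The set $V^*$ is non-empty and periodic, so it lies within bounded distance of every vertex. By Proposition \ref{gap}, the system is exactly controllable if and only if $\mu>0$. An algorithm for exact controllability would therefore contradict Berger's theorem.
\end{proof}

\end{document}
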